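\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ep}{\epsilon}
\newcommand{\cip}{\xrightarrow{p}}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of local consistency of MCMC for stable L\'evy driven stochastic differential equations with high-frequency data}
\author{Claude}
\date{Autonomous unpublished manuscript}
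\maketitle

\begin{abstract}
Jasra, Kamatani and Masuda studied a Metropolis-within-Gibbs sampler for the quasi-posterior of a stochastic differential equation driven by a symmetric $\beta$-stable process, $1\le\beta<2$. In the high-frequency limit they proved a Bernstein--von Mises theorem, identified the acceptance probability, and deduced that the sampler is locally consistent. We give a short, self-contained proof of all three statements. It rests on one Gaussian bound for the quasi-likelihood ratio on the whole parameter space, an exact moment generating function for the noise caused by the latent variables, and an elementary variance bound for the chain.
\end{abstract}

\section{Introduction}

Stochastic differential equations (SDE) with stable noise are a standard model for data with heavy-tailed increments. Their transition densities are rarely known, so inference from high-frequency observations is commonly based on the Euler scheme, through the stable quasi-likelihood of Masuda \cite{Mas} or the estimating functions of Cl\'ement and Gloter \cite{CG}. Jasra, Kamatani and Masuda \cite{JKM} developed the Bayesian version, with a Markov chain Monte Carlo (MCMC) algorithm that writes the stable law as a normal variance mixture. Their main theorem finds the limit of the acceptance probability and shows that the algorithm is locally consistent in the sense of Kamatani \cite{Kam}. Thus the number of iterations required for a given accuracy does not grow with the sample size.

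The proof in \cite{JKM}, the only one we know of, has several layers. It imports from \cite[Section 6]{Mas} limit theorems and bounds for the first three derivatives of the quasi-likelihood. To obtain a Bernstein--von Mises theorem, it adds uniform laws of large numbers with rates, splits the parameter space at a shrinking radius, and treats the drift and scale parameters through separate random fields. It then expands the augmented quasi-likelihood to third order and compares the algorithm with an ergodic limit chain, using lemmas from \cite{Kam}.

We prove the same results without using any result of \cite{JKM,Kam,Mas}. There are three simplifications.
\begin{itemize}
\item We measure a parameter by the shift and the change of scale that it induces in each residual. This absorbs both rates of convergence and gives one Gaussian bound on the whole parameter space. The Bernstein--von Mises theorem then follows by dominated convergence, for $\beta=1$ and $\beta>1$ at once.
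\item The conditional laws of the latent variables form an exponential family. The noise that they add to the log acceptance ratio therefore has an explicit moment generating function, which replaces the expansion of the augmented quasi-likelihood.
\item We bound the Monte Carlo error of the chain directly. No limit chain or ergodic theorem is needed.
\end{itemize}

Each device has precedents. Splitting a log-likelihood into a quadratically decreasing mean and a centered part with controlled gradient is the scheme of Spokoiny \cite{Spo}. Sobolev inequalities are a usual tool in quasi-likelihood analysis \cite{Yos}, which builds on \cite{IH}. Euler residuals are compared with stable variables in \cite{Mas,CG}, and much finer approximations are proved in \cite{Cle}. We need only a rough comparison, which we derive from a tail inequality for stable integrals that goes back to \cite{GM,RW}. Y{\i}ld{\i}r{\i}m, Andrieu and Doucet \cite{YAD} factor the acceptance ratio of a related sampler into a marginal ratio and an asymptotically log-normal noise, and connect the limit with the penalty method \cite{CD}. Our variance bound uses a weak Poincar\'e inequality; see \cite{RoW,ALPW} for these, and \cite{GRW} for their application to Metropolis-within-Gibbs samplers. Conductance is used for a similar purpose in \cite{BC,ARZ}.

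Section \ref{sec:model} describes the model and the algorithm and states the Bernstein--von Mises theorem. Section \ref{sec:theory} gives a criterion for local consistency and the main result. The proofs are in the appendices. For numerical illustrations of the algorithm, see \cite[Section 4]{JKM}.

\section{The stable SDE, its quasi-posterior and the algorithm}\label{sec:model}

\subsection{Setup}

Fix $T>0$ and $\beta\in[1,2)$. Let $J$ be a L\'evy process with $\E e^{iuJ_1}=e^{-|u|^\beta}$, independent of $X_0$, and let $(\mathcal F_t)$ be the filtration generated by $X_0$ and $J$. The model is
\[
\dif X_t=a(X_t,\alpha)\,\dif t+c(X_{t-},\gamma)\,\dif J_t,\qquad 0\le t\le T.
\]
The parameter $\theta=(\alpha,\gamma)$ lies in $\Theta=\Theta_\alpha\times\Theta_\gamma\subset\R^p$, a product of two bounded convex domains. The process $X$ is generated with $\theta_0=(\alpha_0,\gamma_0)\in\Theta$ and is observed at the times $t_n=nh$, $0\le n\le N$, where $h=T/N$. We denote the data by $X^N$.

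For vectors and matrices we write $x[u]=x^\top u$, $S[u,v]=u^\top Sv$ and $x^{\otimes2}=xx^\top$. The symbol $\lesssim$ means inequality up to a constant factor. Let $\phi_\beta$ be the density of $J_1$, and put $g_\beta=\phi_\beta'/\phi_\beta$. Let $F_\beta$ be the law on $(0,\infty)$ with Laplace transform $t\mapsto e^{-(2t)^{\beta/2}}$. If $V\sim F_\beta$ and $\xi\sim\mathcal N(0,1)$ are independent, then $Z=\sqrt V\xi$ has density $\phi_\beta$. Define
\[
\Gamma=\diag\big(\E[g_\beta(Z)^2],\ \E[(1+Zg_\beta(Z))^2]\big),\qquad
\Gamma^*=\diag\big(\E[V^{-1}],\,2\big)-\Gamma,
\]
and the $2\times p$ matrix
\[
B(x,\theta)=\begin{pmatrix}\partial_\alpha a(x,\alpha)^\top/c(x,\gamma_0)&0\\[2pt]
0&\partial_\gamma c(x,\gamma)^\top/c(x,\gamma)\end{pmatrix}.
\]
The information matrices $I(\theta_0)$ and $I^*(\theta_0)$ of \cite{JKM} are then
\[
I=\frac1T\int_0^T(B^\top\Gamma B)(X_t,\theta_0)\,\dif t,\qquad
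I^*=\frac1T\int_0^T(B^\top\Gamma^* B)(X_t,\theta_0)\,\dif t.
\]

\begin{assumption}[Regularity]\label{A1}
We have $c>0$, and $a(\cdot,\alpha_0)$ and $c(\cdot,\gamma_0)$ are globally Lipschitz. For $0\le k\le3$ and $0\le l\le2$, the derivatives $\partial_\alpha^k\partial_x^la$ and $\partial_\gamma^k\partial_x^lc$ exist. These derivatives and $1/c$ are bounded by a polynomial in $|x|$, uniformly on $\overline\Theta$.
\end{assumption}

\begin{assumption}[Identifiability]\label{A2}
Almost surely, $I$ is positive definite and $\theta_0$ is the only $\theta\in\overline\Theta$ such that $a(X_t,\alpha)=a(X_t,\alpha_0)$ and $c(X_t,\gamma)=c(X_t,\gamma_0)$ for all $t\in[0,T]$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} makes two conventions of \cite{JKM} explicit. Positive definiteness of $I$ is part of the setting of their Section 2.1. Their identifiability condition is used path by path: their Appendix A starts from an almost sure quadratic bound on the limiting contrasts, with a constant $\chi_0>0$, and that bound implies both parts of Assumption \ref{A2}.
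\end{remark}

\subsection{Quasi-posterior and MCMC algorithm}\label{sec:alg}

The residuals and the stable quasi-likelihood are
\[
\ep_n(\theta)=\frac{X_{t_n}-X_{t_{n-1}}-h\,a(X_{t_{n-1}},\alpha)}{h^{1/\beta}c(X_{t_{n-1}},\gamma)},\qquad
\LL_N(\theta)=\prod_{n=1}^N\frac{\phi_\beta(\ep_n(\theta))}{c(X_{t_{n-1}},\gamma)}.
\]
The quasi-posterior has density proportional to $\LL_N\pi$, where $\pi$ is the prior density, extended by zero outside $\Theta$.

\begin{assumption}[Prior]\label{A3}
The density $\pi$ is bounded, and it is continuous and positive at $\theta_0$.
\end{assumption}

The law of $V$ given $Z=x$, and the augmented quasi-likelihood for $V^N=(V_1,\dots,V_N)$, are
\[
F_\beta(\dif\tau|x)=\frac{e^{-x^2/(2\tau)}}{\sqrt{2\pi\tau}\,\phi_\beta(x)}F_\beta(\dif\tau),\qquad
\LL_N(\theta,V^N)=\prod_{n=1}^N\frac{e^{-\ep_n(\theta)^2/(2V_n)}}{\sqrt{2\pi V_n}\,c(X_{t_{n-1}},\gamma)}.
\]
Let $D_N$ be the diagonal matrix that multiplies $\alpha$ by $\sqrt Nh^{1-1/\beta}$ and $\gamma$ by $\sqrt N$. Since $\beta<2$, we have $D_N^{-1}\to0$. Fix a positive definite matrix $\Sigma$. From the current state $\theta$, Algorithm 1 of \cite{JKM} proceeds as follows.
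\begin{enumerate}
\item Draw $V_n\sim F_\beta(\cdot|\ep_n(\theta))$ independently for $n=1,\dots,N$.
\item Draw $\vartheta\sim\mathcal N(\theta,D_N^{-1}\Sigma D_N^{-1})$ independently of $V^N$.
\item Move to $\vartheta$ with probability
$1\wedge\dfrac{\LL_N(\vartheta,V^N)\pi(\vartheta)}{\LL_N(\theta,V^N)\pi(\theta)}$, and otherwise stay at $\theta$.
\end{enumerate}
Let $A_N(\theta,\vartheta)$ be the probability in step 3, averaged over step 1 with the data fixed. We set it to zero if $\pi(\theta)\pi(\vartheta)=0$. The quantity
\[
\LL_N(\theta)\pi(\theta)A_N(\theta,\vartheta)=\int\min\big\{\LL_N(\theta,\cdot)\pi(\theta),\ \LL_N(\vartheta,\cdot)\pi(\vartheta)\big\}\,\dif F_\beta^{\otimes N}
\]
is symmetric in $(\theta,\vartheta)$, so the quasi-posterior is invariant. As in \cite{JKM}, the chain is started from this distribution.

\subsection{Bernstein--von Mises theorem}

Put $\theta_u=\theta_0+D_N^{-1}u$ and $\UU_N=\{u:\theta_u\in\Theta\}$, and define
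\[
\ZZ_N(u)=\frac{\LL_N(\theta_u)}{\LL_N(\theta_0)}\quad(u\in\UU_N),\qquad
\Delta_N=D_N^{-1}\partial_\theta\log\LL_N(\theta_0),
\]
with $\ZZ_N=0$ outside $\UU_N$. The quasi-posterior $\bar\Pi_N$ of $u$ has density $\bar\pi_N(u)\propto\ZZ_N(u)\pi(\theta_u)$.

\begin{definition}
Jointly measurable random functions $f_N$ on $\R^d$ are \emph{dominated in probability} if the following holds. For every $\delta>0$ there is a nonrandom integrable $\bar f:\R^d\to[0,\infty)$ such that, for all large $N$, we have $|f_N|\le\bar f$ on all of $\R^d$ on an event of probability at least $1-\delta$.
\end{definition}

For such functions,
\begin{equation}\label{eq:dct}
f_N(u)\cip0\ \text{ for every }u\quad\Longrightarrow\quad\int|f_N(u)|\,\dif u\cip0,
\end{equation}
because $\E\int(|f_N|\wedge\bar f)\to0$ by Fubini's theorem and dominated convergence.

\begin{theorem}\label{thm:bvm}
Under Assumptions \ref{A1} to \ref{A3}, the densities $\bar\pi_N$ are dominated in probability, and
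\[
\big\|\bar\Pi_N-\mathcal N(I^{-1}\Delta_N,I^{-1})\big\|_{\mathrm{TV}}\cip0.
\]
\end{theorem}

The convergence in total variation is Theorem 2.1 of \cite{JKM}. We prove Theorem \ref{thm:bvm} in Appendix \ref{app:bvm}.

\section{Large sample properties of the algorithm}\label{sec:theory}

\subsection{Local consistency}

In this subsection $\bar\Pi_N$ can be any law on $\R^p$ that depends on the data and has a density $\bar\pi_N$. Given the data, let $(u_m)_{m\ge0}$ be a stationary Markov chain with marginal law $\bar\Pi_N$ and kernel $P_N$. Let $F_{N,M}$ be the empirical distribution of $u_0,\dots,u_{M-1}$. We write $\|\mu\|_{\mathrm{BL}}$ for the supremum of $|\int f\dif\mu|$ over all $1$-Lipschitz $f$ with $|f|\le1$.

\begin{definition}[\cite{Kam,JKM}]
The chains are \emph{locally consistent} if $\|F_{N,M}-\bar\Pi_N\|_{\mathrm{BL}}\cip0$ as $N,M\to\infty$.
\end{definition}

The following criterion does not require the kernels to converge. It is proved in Appendix \ref{app:lc}.

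\begin{proposition}\label{prop:lc}
Suppose that the densities $\bar\pi_N$ are dominated in probability. Suppose also that $P_N(u,\dif v)\ge k_N(u,v)\,\dif v$, where $k_N\ge0$ is jointly measurable and $1/k_N(u,v)=O_p(1)$ as $N\to\infty$ for every $u,v$. Then the chains are locally consistent.
\end{proposition}

\subsection{Main result}

We return to the algorithm of Section \ref{sec:alg}, viewed in the coordinate $u=D_N(\theta-\theta_0)$. For given values of $\Delta$, $I$ and $I^*$, let $W\sim\mathcal N(0,I^*)$ and define
\begin{equation}\label{eq:A}
\begin{gathered}
A(u,v|\Delta,I,I^*)=\E[1\wedge e^\eta],\\
\eta=\Delta[v-u]-\tfrac12\big(I[v,v]-I[u,u]\big)+W[v-u]-\tfrac12I^*[v-u,v-u].
\end{gathered}
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{JKM}}]\label{thm:main}
Under Assumptions \ref{A1} to \ref{A3}, for every $u,v\in\R^p$,
\begin{equation}\label{eq:main}
A_N(\theta_u,\theta_v)-A(u,v|\Delta_N,I,I^*)\cip0.
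\end{equation}
Moreover, the algorithm is locally consistent.
\end{theorem}

The proof is completed in Appendix \ref{app:acc}.

\begin{remark}
Formula \eqref{eq:A} corrects two misprints in the arXiv version of \cite{JKM}. That version displays $\min\{1,\eta\}$, although its proof uses $\min\{1,e^\eta\}$. It also omits the factor $\frac12$ in front of $I$, which comes from the identity $I[u,v-u]+\frac12I[v-u,v-u]=\frac12(I[v,v]-I[u,u])$.
\end{remark}

\appendix

\section{Proofs for the Bernstein--von Mises theorem}\label{app:bvm}

Besides basic stochastic calculus, the appendices use four classical facts.
\begin{enumerate}
\item[(F1)] $|x|^{1+\beta}\phi_\beta(x)$ has a finite positive limit as $|x|\to\infty$ \cite[Section 14]{Sato}.
\item[(F2)] If the martingale differences $d_n$ are bounded by $1$, then $\E|N^{-1/2}\sum_{n\le N}d_n|^r\le C_r$ for each $r\ge2$. This follows from Burkholder's inequality \cite[Theorem 2.10]{HH}.
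\item[(F3)] Morrey's inequality \cite[Theorem 4.12]{AF}: for $f\in C^1(\Theta)$,
\[
\|f\|_{1/2}:=\sup_\theta|f(\theta)|+\sup_{\theta\ne\theta'}\frac{|f(\theta)-f(\theta')|}{|\theta-\theta'|^{1/2}}
\lesssim\Big(\int_\Theta\big(|f|^{2p}+|\partial_\theta f|^{2p}\big)\dif\theta\Big)^{1/(2p)}.
\]
\item[(F4)] If the moment generating functions of laws $\mu_N$ converge to that of a law $\mu$ on a neighborhood of $0$ where they are finite, then $\mu_N\to\mu$ weakly \cite{Cur}.
\end{enumerate}

We also use the usual localization. Replace $x$ by $(x\wedge R)\vee(-R)$ in $a$ and $c$. By pathwise uniqueness, this changes neither $X$ nor the quantities defined above on the event $\{\sup_{t\le T}|X_t|<R\}$, whose probability tends to $1$ as $R\to\infty$. Lemmas \ref{lem:res}, \ref{lem:G} and \ref{lem:noise} are statements in probability that use only Assumption \ref{A1}. In their proofs we may therefore suppose that
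\begin{equation}\label{eq:loc}
a,\ c,\ 1/c,\ B,\ \partial_\theta B\ \text{ are bounded, and }\ a,\ c,\ B\ \text{ are Lipschitz.}
\end{equation}

\subsection{The stable density and the residuals}

For $y\ge0$ put $\psi(y)=\log\phi_\beta(\sqrt{2y})$. Then
\begin{equation}\label{eq:expfam}
F_\beta(\dif\tau|x)=e^{-y/\tau-\psi(y)}\,\frac{F_\beta(\dif\tau)}{\sqrt{2\pi\tau}},\qquad y=\frac{x^2}2,
\end{equation}
is an exponential family with cumulant function $\psi$.

\begin{lemma}\label{lem:psi}
For each $k\ge1$, we have $|\psi^{(k)}(y)|\lesssim(1+y)^{-k}$ and $|\partial_x^k\log\phi_\beta(x)|\lesssim(1+|x|)^{-k}$.
\end{lemma}

\begin{proof}
For $r>0$, the moment $\E V^{-r}$ is a constant multiple of $\int_0^\infty t^{r-1}e^{-(2t)^{\beta/2}}\dif t$, so it is finite. Hence $\Phi(y):=e^{\psi(y)}=\E[(2\pi V)^{-1/2}e^{-y/V}]$ is smooth and positive on $[0,\infty)$. For $y\ge1$, the inequality $\tau^{-k}e^{-y/\tau}\lesssim y^{-k}e^{-y/(2\tau)}$ and (F1) give
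\[
|\Phi^{(k)}(y)|\lesssim y^{-k}\Phi(y/2)\lesssim y^{-k}\Phi(y).
\]
Both claims follow from the chain rule, applied to $\psi=\log\Phi$ and to $\log\phi_\beta(x)=\psi(x^2/2)$.
\end{proof}

Write $\ep_n=\ep_n(\theta_0)$ and $z_n=h^{-1/\beta}(J_{t_n}-J_{t_{n-1}})$. The variable $z_n$ has density $\phi_\beta$ and is independent of $\mathcal F_{t_{n-1}}$.

\begin{lemma}\label{lem:res}
We have $N^{-1/2}\sum_{n=1}^N(1\wedge|\ep_n-z_n|)\cip0$.
\end{lemma}

\begin{proof}
Let $Y=\int U_r\dif r+\int H_r\dif J_r$, where the integrals run over a fixed interval of length at most $1$ and $U,H$ are bounded and predictable. We first show that
\begin{equation}\label{eq:tail}
\E\int(|U_r|^\beta+|H_r|^\beta)\,\dif r\le\mu\le1\quad\Longrightarrow\quad\E(1\wedge|Y|^\beta)\lesssim\mu\log(e/\mu).
\end{equation}
The L\'evy density of $J$ is a multiple of $|y|^{-1-\beta}$. So for $\lambda>0$, the expected number of jumps with $|H_r\Delta J_r|>\lambda$ is $\lesssim\lambda^{-\beta}\mu$. By symmetry, removing these jumps from $\int H\dif J$ leaves a martingale, and its variance is $\lesssim\lambda^{2-\beta}\mu$. Also $\E|\int U_r\dif r|^\beta\le\mu$ by Jensen's inequality. Markov's inequality for these three parts gives $\pr(|Y|>2\lambda)\lesssim\lambda^{-\beta}\mu$. Thus $\E(1\wedge|Y|^\beta)\lesssim\int_0^1\{1\wedge(\mu/x)\}\dif x$, which is \eqref{eq:tail}.

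Assume \eqref{eq:loc} and take $N$ large. A first application of \eqref{eq:tail} gives
\[
\E(1\wedge|X_r-X_{t_{n-1}}|^\beta)\lesssim h\log(1/h),\qquad t_{n-1}\le r\le t_n.
\]
Suppressing $\alpha_0$ and $\gamma_0$, we have
\[
\ep_n-z_n=\int_{t_{n-1}}^{t_n}\frac{a(X_r)-a(X_{t_{n-1}})}{h^{1/\beta}c(X_{t_{n-1}})}\,\dif r
+\int_{t_{n-1}}^{t_n}\frac{c(X_{r-})-c(X_{t_{n-1}})}{h^{1/\beta}c(X_{t_{n-1}})}\,\dif J_r.
\]
Since $a$ and $c$ are bounded and Lipschitz, \eqref{eq:tail} applies again with $\mu$ a multiple of $h\log(1/h)$. It gives $\E(1\wedge|\ep_n-z_n|^\beta)\lesssim h\log^2(1/h)$. By Jensen's inequality and $\beta<2$,
\[
\E(1\wedge|\ep_n-z_n|)\lesssim\{h\log^2(1/h)\}^{1/\beta}=o(N^{-1/2})
\]
uniformly in $n$.
\end{proof}

\subsection{A decomposition of the quasi-likelihood}

For $w=(b,s)\in\R^2$, consider the log-likelihood ratio and the Kullback--Leibler divergence of the stable location-scale family,
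\[
\ell(z,w)=\log\frac{e^{-s}\phi_\beta(e^{-s}(z-b))}{\phi_\beta(z)},\qquad K(w)=-\E\,\ell(Z,w).
\]
For $z\in\R$ and $w$ in a bounded set, $\ell$ and each of its partial derivatives are bounded. Indeed, put $x=e^{-s}(z-b)$. Every derivative of $\log\phi_\beta(x)$ in $(z,w)$ is a combination, with bounded coefficients, of terms $x^j\partial_x^k\log\phi_\beta(x)$ with $0\le j\le k$ and $k\ge1$. These are bounded by Lemma \ref{lem:psi}, and $\ell(z,0)=0$.

In particular $K$ is smooth. We have $\partial_w\ell(z,0)=-(g_\beta(z),1+zg_\beta(z))^\top$, and $g_\beta$ is odd. Differentiating $\E e^{\ell(Z,w)}=1$ twice therefore gives $\partial K(0)=0$ and $\partial^2K(0)=\Gamma$, which is positive definite. Also $K(w)>0$ for $w\ne0$, by Jensen's inequality. Hence, on bounded sets,
\begin{equation}\label{eq:K}
K(w)=\tfrac12\Gamma[w,w]+O(|w|^3),\qquad K(w)\gtrsim|w|^2.
\end{equation}

The parameter $\theta$ acts on the $n$th residual through the $\mathcal F_{t_{n-1}}$-measurable vector
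\[
w_n(\theta)=\left(h^{1-1/\beta}\,\frac{a(X_{t_{n-1}},\alpha)-a(X_{t_{n-1}},\alpha_0)}{c(X_{t_{n-1}},\gamma_0)},\ \log\frac{c(X_{t_{n-1}},\gamma)}{c(X_{t_{n-1}},\gamma_0)}\right)^\top.
\]
If $w_n(\theta)=(b,s)$, then $\ep_n(\theta)=e^{-s}(\ep_n-b)$, so $\log\ZZ_N(u)=\sum_n\ell(\ep_n,w_n(\theta_u))$. With $B_n(\theta)=B(X_{t_{n-1}},\theta)$, we have
\begin{equation}\label{eq:dw}
\partial_u\{w_n(\theta_u)\}=N^{-1/2}B_n(\theta_u),
\end{equation}
in which the two rates have become one. Since $\beta\ge1$, both $w_n(\theta)$ and $\partial_\theta w_n(\theta)$ are bounded uniformly in $N$, $n$ and $\theta$. For fixed $u$, \eqref{eq:dw} gives
\begin{equation}\label{eq:wloc}
w_n(\theta_u)=N^{-1/2}\{B_n(\theta_0)u+o(1)\}\quad\text{uniformly in }n.
\end{equation}
These bounds hold along each path of $X$, and they are uniform over paths under \eqref{eq:loc}.

Put $\zeta(z,w)=\partial_w\ell(z,w)+\partial K(w)$, so that $\E\zeta(Z,w)=0$ for every $w$. Define
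\[
G_N(\theta)=\frac1{\sqrt N}\sum_{n=1}^NB_n(\theta)^\top\zeta(\ep_n,w_n(\theta)),\qquad
\KK_N(u)=\sum_{n=1}^NK(w_n(\theta_u)).
\]
By \eqref{eq:dw}, $G_N(\theta_u)$ is the gradient of $\log\ZZ_N+\KK_N$ at $u$. Thus $G_N(\theta_0)=\Delta_N$ and, since $\UU_N$ is convex,
\begin{equation}\label{eq:dec}
\log\ZZ_N(u)=\int_0^1G_N(\theta_{tu})[u]\,\dif t-\KK_N(u),\qquad u\in\UU_N.
\end{equation}
The next two lemmas show that the integral grows at most linearly in $u$, and that $\KK_N$ grows at least quadratically.

\begin{lemma}\label{lem:G}
We have $\sup_\Theta|G_N|=O_p(1)$, and $\sup_{0\le t\le1}|G_N(\theta_{tu})-\Delta_N|\cip0$ for every $u$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:loc}. Define $\tilde G_N$ like $G_N$, with $z_n$ in place of $\ep_n$. As $\zeta$ is bounded and Lipschitz in $z$, uniformly for bounded $w$, Lemma \ref{lem:res} gives $\sup_\Theta|G_N-\tilde G_N|\cip0$. For each $\theta$, the terms $B_n(\theta)^\top\zeta(z_n,w_n(\theta))$ are uniformly bounded martingale differences, and so are their $\theta$-derivatives. By (F3) and (F2),
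\[
\E\|\tilde G_N\|_{1/2}^{2p}\lesssim\int_\Theta\E\big(|\tilde G_N(\theta)|^{2p}+|\partial_\theta\tilde G_N(\theta)|^{2p}\big)\dif\theta\lesssim1.
\]
Both claims follow, because $|\theta_{tu}-\theta_0|\le|D_N^{-1}u|\to0$.
\end{proof}

\begin{lemma}\label{lem:K}
Let $\chi_N=\inf\{\KK_N(u)/|u|^2:u\in\UU_N,\ u\ne0\}$. Almost surely, $\KK_N(u)\to\frac12I[u,u]$ for every $u$, and $\liminf_N\chi_N>0$.
\end{lemma}

\begin{proof}
Fix a c\`adl\`ag path of $X$ that is continuous at $T$ and satisfies Assumption \ref{A2}. Constants may depend on this path. The first claim follows from \eqref{eq:K}, \eqref{eq:wloc} and the convergence of Riemann sums.

For the second claim, put $\bar B(x,\theta)=\int_0^1B(x,\theta_0+t(\theta-\theta_0))\dif t$. By \eqref{eq:K} and \eqref{eq:dw},
\[
\KK_N(u)\gtrsim\sum_{n=1}^N|w_n(\theta_u)|^2=S_N(\theta_u)[u,u],\qquad
S_N(\theta):=\frac1N\sum_{n=1}^N(\bar B^\top\bar B)(X_{t_{n-1}},\theta).
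\]
The matrix $\bar B$ is locally Lipschitz in $x$, uniformly in $\theta$, and $\int_0^T|X_t-X_{h\lfloor t/h\rfloor}|\dif t\to0$. Hence $S_N$ converges uniformly on $\overline\Theta$ to the continuous function
\[
S(\theta)=\frac1T\int_0^T(\bar B^\top\bar B)(X_t,\theta)\,\dif t=:\diag\big(S^{(1)}(\alpha),S^{(2)}(\gamma)\big).
\]
Its blocks satisfy
\begin{align*}
S^{(1)}(\alpha)[\alpha-\alpha_0,\alpha-\alpha_0]&=\frac1T\int_0^T\Big(\frac{a(X_t,\alpha)-a(X_t,\alpha_0)}{c(X_t,\gamma_0)}\Big)^2\dif t\gtrsim|\alpha-\alpha_0|^2,\\
S^{(2)}(\gamma)[\gamma-\gamma_0,\gamma-\gamma_0]&=\frac1T\int_0^T\Big(\log\frac{c(X_t,\gamma)}{c(X_t,\gamma_0)}\Big)^2\dif t\gtrsim|\gamma-\gamma_0|^2.
\end{align*}
Near $\alpha_0$ and $\gamma_0$, the inequalities hold because the blocks of $S(\theta_0)$ are positive multiples of those of $I$. On the rest of $\overline\Theta_\alpha$ and $\overline\Theta_\gamma$ they hold by compactness, since the integrals are continuous and are positive by Assumption \ref{A2}.

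When $\theta_u=(\alpha,\gamma)$, the two blocks of $u$ are scalar multiples of $\alpha-\alpha_0$ and $\gamma-\gamma_0$. So $S(\theta_u)[u,u]\gtrsim|u|^2$, uniformly in $N$ and $u\in\UU_N$. By uniform convergence, the same bound holds for $S_N$ when $N$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bvm}}

By \eqref{eq:dec} and Lemmas \ref{lem:G} and \ref{lem:K}, we have $\Delta_N=O_p(1)$ and
\begin{align}
\log\ZZ_N(u)&=\Delta_N[u]-\tfrac12I[u,u]+o_p(1)&&\text{for each fixed }u,\label{eq:laq}\\
\ZZ_N(u)&\le\exp\Big(|u|\sup_\Theta|G_N|-\chi_N|u|^2\Big)&&\text{for all }u\in\R^p.\notag
\end{align}
Since $\sup_\Theta|G_N|$ and $1/\chi_N$ are $O_p(1)$ and $\pi$ is bounded, the functions $f_N(u)=\ZZ_N(u)\pi(\theta_u)$ are dominated in probability. So are the functions $f_N^0(u)=\pi(\theta_0)\exp(\Delta_N[u]-\frac12I[u,u])$. By \eqref{eq:laq} and \eqref{eq:dct}, we get $\int|f_N-f_N^0|\cip0$.

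Completing the square gives $\int f_N^0\ge\pi(\theta_0)\int e^{-I[u,u]/2}\dif u>0$. Therefore
\[
\int\left|\frac{f_N}{\int f_N}-\frac{f_N^0}{\int f_N^0}\right|\le\frac{2\int|f_N-f_N^0|}{\int f_N^0}\cip0,
\]
which is the convergence in total variation. The same lower bound gives $1/\int f_N=O_p(1)$, so $\bar\pi_N=f_N/\int f_N$ is dominated in probability. \qed

\section{Proof of the criterion for local consistency}\label{app:lc}

We prove Proposition \ref{prop:lc}. Let $N,M\to\infty$ along arbitrary sequences, and put
\[
\rho_{N,M}=\iint\bar\pi_N(u)\bar\pi_N(v)\,\mathbf 1\big\{\bar\pi_N(v)>\sqrt M\,k_N(u,v)\big\}\,\dif u\,\dif v.
\]
The integrand is dominated in probability. For fixed $(u,v)$ it vanishes with probability tending to one, since $\bar\pi_N(v)$ and $1/k_N(u,v)$ are $O_p(1)$. Thus $\rho_{N,M}\cip0$ by \eqref{eq:dct}.

Now fix the data and write $\Pi=\bar\Pi_N$ and $P=P_N$. For a Borel set $E$, let
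\[
f=\mathbf 1_E-\Pi(E),\qquad g=\frac1{M^2}\sum_{i,j=0}^{M-1}P^{|i-j|}f.
\]
Then $|g|\le1$ and $\Pi(g)=0$. For each $i$, the sum over $j$ consists of at most two runs of consecutive powers of $P$. These telescope under $1-P$, so $|g-Pg|\le4/M$. By invariance of $\Pi$,
\[
\frac12\iint\{g(u)-g(v)\}^2\,\Pi(\dif u)P(u,\dif v)=\Pi\big(g(g-Pg)\big)\le\frac4M.
\]
Splitting the next integral according to whether $\bar\pi_N(v)\le\sqrt M\,k_N(u,v)$, we obtain
\[
\Pi(g^2)=\frac12\iint\{g(u)-g(v)\}^2\,\bar\pi_N(u)\bar\pi_N(v)\,\dif u\,\dif v\le\frac4{\sqrt M}+2\rho_{N,M}.
\]
Stationarity and the Cauchy--Schwarz inequality now give
\[
\E\big[\{F_{N,M}(E)-\bar\Pi_N(E)\}^2\,\big|\,X^N\big]=\Pi(fg)\le\Big(\frac4{\sqrt M}+2\rho_{N,M}\Big)^{1/2}.
\]
Hence $F_{N,M}(E)-\bar\Pi_N(E)\cip0$ for every Borel set $E$.

Finally, let $\delta>0$. By domination, there is a ball whose complement $E_0$ satisfies $\bar\Pi_N(E_0)\le\delta$ with probability at least $1-\delta$ for all large $N$. Partition the ball into Borel sets $E_1,\dots,E_L$ of diameter at most $\delta$. Approximating a test function by a constant on each of these sets gives
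\[
\|F_{N,M}-\bar\Pi_N\|_{\mathrm{BL}}\le2\delta+2\bar\Pi_N(E_0)+\sum_{j=0}^L|F_{N,M}(E_j)-\bar\Pi_N(E_j)|.
\]
The sum tends to zero in probability, and $\delta$ is arbitrary. \qed

\section{Convergence of the acceptance probability}\label{app:acc}

\subsection{The noise due to the latent variables}

The first lemma is an instance of the missing information principle \cite{Lou}.

\begin{lemma}\label{lem:Psi}
The matrix function $\Psi(z)=\psi''(z^2/2)\{(z,z^2)^\top\}^{\otimes2}$ is bounded and Lipschitz, and $\E\Psi(Z)=\Gamma^*$. In particular, $I^*$ is positive semidefinite.
\end{lemma}

\begin{proof}
Lemma \ref{lem:psi} shows that $\Psi$ and $\Psi'$ are bounded. The vector
\[
Y=(Z/V,\ Z^2/V-1)^\top=(\xi/\sqrt V,\ \xi^2-1)^\top
\]
has mean zero and covariance $\diag(\E V^{-1},2)$. By \eqref{eq:expfam}, given $Z$, the variable $1/V$ has mean $-\psi'(Z^2/2)$ and variance $\psi''(Z^2/2)$. So the conditional covariance of $Y$ is $\Psi(Z)$. Its conditional mean is $-(g_\beta(Z),1+Zg_\beta(Z))^\top$, which has covariance $\Gamma$. The law of total covariance gives $\E\Psi(Z)=\Gamma^*$.
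\end{proof}

Fix $u,v$, and take $N$ so large that $\pi(\theta_u)\pi(\theta_v)>0$. Put $y_n=\ep_n(\theta_u)^2/2$ and $y_n'=\ep_n(\theta_v)^2/2$. Given the data, let $V_n\sim F_\beta(\cdot|\ep_n(\theta_u))$ be independent. The definitions give the factorization
\begin{equation}\label{eq:factor}
\frac{\LL_N(\theta_v,V^N)}{\LL_N(\theta_u,V^N)}=\frac{\ZZ_N(v)}{\ZZ_N(u)}\,e^{R_N},\qquad
R_N=\sum_{n=1}^N\Big\{\frac{y_n-y_n'}{V_n}+\psi(y_n)-\psi(y_n')\Big\}.
\end{equation}

\begin{lemma}\label{lem:noise}
Let $\mu_N$ be the law of $R_N$ given $X^N$, and let $\sigma^2=I^*[v-u,v-u]$. Then
\[
\|\mu_N-\mathcal N(-\sigma^2/2,\sigma^2)\|_{\mathrm{BL}}\cip0.
\]
\end{lemma}

\begin{proof}
Assume \eqref{eq:loc} and let $t\in[0,1]$. By \eqref{eq:expfam} and the error formula for linear interpolation,
\begin{equation}\label{eq:mgf}
\begin{aligned}
\log\E[e^{tR_N}|X^N]&=\sum_{n=1}^N\big\{\psi((1-t)y_n+ty_n')-(1-t)\psi(y_n)-t\psi(y_n')\big\}\\
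&=-\frac{t(1-t)}2\sum_{n=1}^N\psi''(\tilde y_n)(y_n'-y_n)^2,
\end{aligned}
\end{equation}
where $\tilde y_n$ lies between $y_n$ and $y_n'$. For bounded $w=(b,s)$,
\[
\tfrac12e^{-2s}(z-b)^2=\tfrac12z^2-(bz+sz^2)+O\big(|w|^2(1+z^2)\big).
\]
Put $d_n=B_n(\theta_0)(v-u)$. With \eqref{eq:wloc}, this expansion gives
\[
\sqrt N(y_n-y_n')=(\ep_n,\ep_n^2)\,d_n+o(1)(1+\ep_n^2),\qquad
\tilde y_n=\tfrac12\ep_n^2+o(1)(1+\ep_n^2).
\]
Here and below, $o(1)$ is uniform in $n$, $t$ and the path. The bound on $\psi'''$ in Lemma \ref{lem:psi} yields $\psi''(\tilde y_n)=\psi''(\ep_n^2/2)+o(1)(1+\ep_n^2)^{-2}$, and the same lemma gives $\psi''(\ep_n^2/2)\lesssim(1+\ep_n^2)^{-2}$. Substituting in \eqref{eq:mgf}, we get
\[
\log\E[e^{tR_N}|X^N]=-\frac{t(1-t)}2\sigma_N^2+o(1),\qquad
\sigma_N^2:=\frac1N\sum_{n=1}^N\Psi(\ep_n)[d_n,d_n].
\]
By Lemmas \ref{lem:res} and \ref{lem:Psi}, replacing $\ep_n$ by $z_n$ changes $\sigma_N^2$ by $o_p(1)$. The terms $(\Psi(z_n)-\Gamma^*)[d_n,d_n]$ are bounded martingale differences, so their average is $o_p(1)$. What remains is the Riemann sum $N^{-1}\sum_n\Gamma^*[d_n,d_n]$, which tends to $\sigma^2$. Thus $\sigma_N^2\cip\sigma^2$.

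Every subsequence has a further subsequence along which $\sigma_N^2\to\sigma^2$ almost surely. Fix a path on which this holds, and let $\mu=\mathcal N(-\sigma^2/2,\sigma^2)$. The moment generating function of $\mu_N$ converges to that of $\mu$ on $[0,1]$. By (F4), the normalized measures $e^{r/2}\mu_N(\dif r)$ converge weakly to the normalized measure $e^{r/2}\mu(\dif r)$, and the normalizing constants converge too. Testing against $e^{-r/2}f(r)$, with $f$ continuous and compactly supported, shows that $\mu_N\to\mu$ vaguely. As $\mu$ is a probability measure, the convergence is weak, and so it holds in $\|\cdot\|_{\mathrm{BL}}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:factor}, we have $A_N(\theta_u,\theta_v)=\int(1\wedge e^{\lambda_N+r})\,\mu_N(\dif r)$, where
\[
\lambda_N=\log\frac{\ZZ_N(v)\pi(\theta_v)}{\ZZ_N(u)\pi(\theta_u)}=\Delta_N[v-u]-\tfrac12\big(I[v,v]-I[u,u]\big)+o_p(1)
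\]
by \eqref{eq:laq} and Assumption \ref{A3}. The function $r\mapsto1\wedge e^r$ and all its translates are $1$-Lipschitz and bounded by $1$. At a cost of $o_p(1)$, we may therefore drop the remainder in $\lambda_N$ and, by Lemma \ref{lem:noise}, replace $\mu_N$ by $\mathcal N(-\sigma^2/2,\sigma^2)$. The result is $A(u,v|\Delta_N,I,I^*)$, which proves \eqref{eq:main}.

The rescaled chain satisfies $P_N(u,\dif v)\ge q(v-u)A_N(\theta_u,\theta_v)\,\dif v$, where $q>0$ is the density of $\mathcal N(0,\Sigma)$. Since $W[v-u]\ge0$ with probability at least $1/2$,
\[
A(u,v|\Delta_N,I,I^*)\ge\tfrac12\min\Big\{1,\ \exp\Big(\Delta_N[v-u]-\tfrac12I[v,v]-\tfrac12\sigma^2\Big)\Big\}.
\]
As $\Delta_N=O_p(1)$, this bound and \eqref{eq:main} give $1/A_N(\theta_u,\theta_v)=O_p(1)$ for every $u,v$. The densities $\bar\pi_N$ are dominated in probability by Theorem \ref{thm:bvm}. Proposition \ref{prop:lc} now shows that the algorithm is locally consistent. \qed

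\begin{thebibliography}{99}

\bibitem{AF} R. A. Adams and J. J. F. Fournier. \emph{Sobolev Spaces}, 2nd ed. Academic Press, 2003.

\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50 (2022), 3592--3618.

\bibitem{ARZ} F. Ascolani, G. O. Roberts and G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416, 2024.

\bibitem{BC} A. Belloni and V. Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.} 37 (2009), 2011--2055.

\bibitem{CD} D. M. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. \emph{J. Chem. Phys.} 110 (1999), 9812--9820.

\bibitem{Cle} E. Cl\'ement. Hellinger and total variation distance in approximating L\'evy driven SDEs. arXiv:2103.09648, 2021.

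\bibitem{CG} E. Cl\'ement and A. Gloter. Estimating functions for SDE driven by stable L\'evy processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55 (2019), 1316--1348.

\bibitem{Cur} J. H. Curtiss. A note on the theory of moment generating functions. \emph{Ann. Math. Statist.} 13 (1942), 430--433.

\bibitem{GRW} M. Gao, G. O. Roberts and A. Q. Wang. Weak Poincar\'e inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692, 2026.

\bibitem{GM} E. Gin\'e and M. B. Marcus. The central limit theorem for stochastic integrals with respect to L\'evy processes. \emph{Ann. Probab.} 11 (1983), 58--77.

\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

\bibitem{JKM} A. Jasra, K. Kamatani and H. Masuda. Bayesian inference for stable L\'evy driven stochastic differential equations with high-frequency data. arXiv:1707.08788, July 2017.

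\bibitem{Kam} K. Kamatani. Local consistency of Markov chain Monte Carlo methods. \emph{Ann. Inst. Statist. Math.} 66 (2014), 63--74. arXiv:1012.0996.

\bibitem{Lou} T. A. Louis. Finding the observed information matrix when using the EM algorithm. \emph{J. Roy. Statist. Soc. Ser. B} 44 (1982), 226--233.

\bibitem{Mas} H. Masuda. Non-Gaussian quasi-likelihood estimation of SDE driven by locally stable L\'evy process. \emph{Stochastic Process. Appl.} 129 (2019), 1013--1059. arXiv:1608.06758.

\bibitem{RoW} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185 (2001), 564--603.

\bibitem{RW} J. Rosi\'nski and W. A. Woyczy\'nski. On It\^o stochastic integration with respect to $p$-stable motion: inner clock, integrability of sample paths, double and multiple integrals. \emph{Ann. Probab.} 14 (1986), 271--286.

\bibitem{Sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

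\bibitem{Spo} V. Spokoiny. Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40 (2012), 2877--2909.

\bibitem{YAD} S. Y{\i}ld{\i}r{\i}m, C. Andrieu and A. Doucet. Scalable Monte Carlo inference for state-space models. arXiv:1809.02527, 2018.

\bibitem{Yos} N. Yoshida. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63 (2011), 431--479.

\end{thebibliography}

\end{document}
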